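# Sharp Error Estimates for the Lavrentiev Regularization of Elliptic Control Problems with Pointwise Control and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear-quadratic elliptic control problem with pointwise constraints and a Slater point, the $L^2$-error of the Lavrentiev regularization is known to be $O(\sqrt\varepsilon)$. We prove that it is $o(\sqrt\varepsilon)$ if the state bound is sufficiently regular and is inactive on the boundary of the constraint region. Suppose in addition that the control bounds are strictly inactive near the active set of the state constraint. Then the order is at least $1/(2-s)$ if the optimal control has $1+s$ derivatives in $L^2$ near that set, $0<s\le1$. For smoother data and an active set of uniformly positive density, we determine the error up to constant factors. Its order then exceeds $1/2$, and it is exactly $3/4$ if the active set is a Lipschitz region whose boundary carries part of the multiplier. Examples show that these exponents are optimal and that neither condition on the state bound can be omitted.

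**Keywords.** Optimal control, state constraints, Lavrentiev regularization, convergence rates, lower bounds

**Mathematics Subject Classification.** Primary 49M20, secondary 49K20, 49N10

## 1. Introduction

The subject of this paper is the state constrained problem

$$
(\mathrm P)\quad\begin{cases}
\min J(y,u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Omega)}\\
Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
0\le u\le b\ \text{ a.e. in }\Omega,\qquad y_c\le y\ \text{ a.e. in }\Omega'.
\end{cases}
$$

The setting is that of Cherednichenko and Rösch [5]. The domain $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and Lipschitz, and $\Omega'\subset\Omega$ has positive distance from $\partial\Omega$. The data satisfy $\nu,b>0$, $y_d\in L^2(\Omega)$ and $y_c\in L^\infty(\Omega')$. The operator
$$Ay=-\sum_{i,j}D_i(a_{ij}D_jy)+cy$$
is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $0\le c\in L^\infty(\Omega)$.

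Multipliers for the state constraint need not be functions. The Lavrentiev regularization of Meyer, Rösch and Tröltzsch [14] therefore replaces this constraint by
$$y_c-\varepsilon u\le y\quad\text{a.e. in }\Omega'.$$
We call the resulting problem $(\mathrm P_\varepsilon)$, and we write $(\bar y,\bar u)$ and $(\bar y_\varepsilon,\bar u_\varepsilon)$ for the two solutions. Under a Slater condition, [5, Theorem 3.3] states that

$$
E(\varepsilon):=\nu\|\bar u-\bar u_\varepsilon\|_{L^2(\Omega)}^2+\|\bar y-\bar y_\varepsilon\|_{L^2(\Omega)}^2\le C\varepsilon. \tag{1}
$$

Related estimates are due to Cherednichenko, Krumbiegel and Rösch [4] and to Hinze and Meyer [10]. Hintermüller and Yousept [9] study the sensitivity with respect to $\varepsilon$. Lorenz and Rösch [11] improve on (1) when the state constraint is inactive. (The linear bound in Lemma 5.1 of their preprint is quoted from [5], where it is a bound for the squared error.) Improved regularity of multipliers was proved by Casas, Mateos and Vexler [2]. For the Moreau–Yosida regularization, rates that depend on the structure of the multiplier were found by Hintermüller, Schiela and Wollner [8]. We know of no earlier improvement of (1) for an active state constraint, nor of a proof that (1) is sharp.

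We address both points. Assume the Slater condition and let $K$ be the active set of the state constraint. Suppose that $y_c$ is Lipschitz, that $Ay_c$ is bounded above near $K$, and that $K$ lies in the open set $\Omega'$. Then:

1. $E(\varepsilon)=o(\varepsilon)$.
2. If the control bounds are strictly inactive near $K$ and $\bar u$ has $1+s$ derivatives in $L^2$ there, $0<s\le1$, then $E(\varepsilon)\le C\varepsilon^{2/(2-s)}$. A variant with global regularity assumptions allows the active sets to overlap.
3. Let the control bounds be strictly inactive near $K$, let the data be smooth enough there, and let $K$ have uniformly positive density. Then, with the multiplier $\mu$ of (P),
$$\|\bar u-\bar u_\varepsilon\|_{L^2(\Omega)}\asymp\|\varepsilon(I+\varepsilon A)^{-1}\mu\|_{L^2(\Omega)}.$$
This yields an order above $1/2$ without any smoothness assumption on $\bar u$. If $K$ is a Lipschitz region and $\mu\ne0$, the exact order is $3/4$ or $1$, according to whether or not $\mu$ charges $\partial K$.

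Some hypothesis beyond those of [5] is necessary. We show that $E(\varepsilon)\asymp\varepsilon$ occurs for a constant bound that is active on $\partial\Omega'$. For each $\alpha\in(0,1)$, it also occurs for a $C^{1,\alpha}$ bound that is active only in the interior.

Our test functions are built from the resolvent of $A$, a device that goes back to Brezis and Stampacchia [1]. The comparison of the two variational inequalities is in the spirit of Falk [6].

Section 2 collects the optimality conditions and some properties of the resolvent. Results 1 and 2 are proved in Section 3, and result 3 in Section 4. Section 5 treats perturbed data and feasible approximations. Section 6 contains the examples.

## 2. Optimality conditions

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $(f,h)=\int_\Omega fh\,dx$. Constants $C$ may depend on (P) and its solution, but not on the parameters $\varepsilon,\delta,t\in(0,1]$. The symbol $\asymp$ denotes two-sided bounds for small parameters.

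Let $V=H_0^1(\Omega)$, and let $a$ and $a_0$ be the bilinear forms of $A$ and $A-c$. We regard $A$ as a positive definite self-adjoint operator in $L^2(\Omega)$ with domain $D(A)$ and inverse $S$. We use the maximum principle, interior $W^{2,p}$-estimates, and the boundedness of $S:L^p(\Omega)\to L^\infty(\Omega)$ for $p>N/2$, see [7, Chapters 8 and 9]. Put
$$R_t=(I+tA)^{-1},\qquad A_t=AR_t=\frac{I-R_t}{t}=(S+t)^{-1}.$$
The operator $R_t$ preserves positivity. It is a contraction in $L^\infty(\Omega)$ and, by symmetry, in $L^1(\Omega)$.

By the spectral theorem, $\|A_tf\|$ is nonincreasing and $t\|A_tf\|$ is nondecreasing in $t$. For $f,h\in V$ it also gives

$$
a(f,h)-(A_tf,h)=a(f,h-R_th)=\int_0^t(A_\sigma f,A_\sigma h)\,d\sigma, \tag{2}
$$

$$
\omega_f(t):=\int_0^t\|A_\sigma f\|^2d\sigma=t\,a(f,A_tf)=t\|A_tf\|^2+t^2a(A_tf,A_tf). \tag{3}
$$

In particular, $\omega_f(t)\to0$ as $t\to0$, and $\omega_f(t)\le Ct$ if $f\in D(A)$.

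**Lemma 2.1.** *Let $F_1,F_2\subset\Omega$ have positive distance. If $f\in L^\infty(\Omega)$ vanishes outside $F_1$, then $|R_tf|\le Ct^2\|f\|_\infty$ on $F_2$.*

*Proof.* Take a smooth $\zeta$ with $\zeta=0$ on $F_1$ and $\zeta=1$ on $F_2$, and put $W=\exp(-\beta\zeta/\sqrt t)$. For small $\beta>0$ we have $tAW\ge-C(\beta+\beta^2)W\ge-W/2$. The maximum principle gives $|R_tf|\le2\|f\|_\infty W$. □

For $0<s\le1$, let $\mathcal N^{1+s}$ consist of the functions that admit, for every $t\in(0,1]$, a splitting
$$f=f_1+f_2,\qquad\|f_1\|_{H^1(\Omega)}+\sqrt t\,\|f_2\|_{H^2(\Omega)}\le Ct^{s/2}.$$
For $s<1$ this is the Nikolskii space $B^{1+s}_{2,\infty}(\Omega)\supset H^{1+s}(\Omega)$, and $\mathcal N^2=H^2(\Omega)$.

**Lemma 2.2.** *Let $f\in V$. If $f\in\mathcal N^{1+s}$, then $\omega_f(t)\le Ct^s$. The converse holds if $f$ has compact support in $\Omega$.*

*Proof.* Put $Q=\omega_f(t)/t=a(f,A_tf)$. Integration by parts in the term containing $f_2$, together with (3), gives
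$$Q\le C\big(t^{-1/2}\|f_1\|_{H^1}+\|f_2\|_{H^2}\big)Q^{1/2}.$$
For the converse, take $\zeta\in C_c^\infty(\Omega)$ with $\zeta f=f$. Put $f_1=t\zeta A_tf$ and $f_2=\zeta R_tf$, and use (3) and interior $H^2$-regularity. □

Let $U=\{u\in L^2(\Omega):0\le u\le b\}$.

**Assumption (A).** There are $\hat u\in U$ and $\tau>0$ with $S\hat u\ge y_c+\tau$ a.e. in $\Omega'$.

This assumption is in force throughout. Both problems are then uniquely solvable [5, Lemma 2.2]. We put $\bar p_\varepsilon=S(\bar y_\varepsilon-y_d)$ and omit the index when $\varepsilon=0$.

**Lemma 2.3.** *For $0\le\varepsilon\le1$ there is a nonnegative functional $\mu_\varepsilon\in L^\infty(\Omega')^*$ with*

$$
(\nu\bar u_\varepsilon+\bar p_\varepsilon,u-\bar u_\varepsilon)\ge\langle\mu_\varepsilon,(S+\varepsilon)u-y_c\rangle\quad\text{for all }u\in U. \tag{4}
$$

*Every such multiplier satisfies $\|\mu_\varepsilon\|\le C$ and $\langle\mu_\varepsilon,(S+\varepsilon)\bar u_\varepsilon-y_c\rangle=0$.*

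*Proof.* The function $(S+\varepsilon)\hat u-y_c$ is an interior point of the positive cone of $L^\infty(\Omega')$. Hence (4) is the Lagrange multiplier rule for convex programs with a Slater point [12, Section 8.3]. The last two assertions follow on inserting $u=\hat u$ and $u=\bar u_\varepsilon$. □

If $0$ is a multiplier of (P), then $\bar u$ minimizes the objective over $U$. Since $\bar u$ is feasible for $(\mathrm P_\varepsilon)$, we then have $\bar u_\varepsilon=\bar u$. *We exclude this trivial case from now on.*

We extend $y_c$ by zero outside $\Omega'$. As $S$ preserves positivity, the state constraint and the mixed constraint then hold in all of $\Omega$. Put
$$g=\bar y-y_c\ge0,\qquad q=\nu\bar u+\bar p,\qquad e=\bar u_\varepsilon-\bar u.$$
Note that $E(\varepsilon)\asymp\|e\|^2$. Given a multiplier $\mu$ of (P), the mapping property of $S$ yields a function $0\le\phi\in L^1(\Omega)$ with $(\phi,f)=\langle\mu,Sf\rangle$ for all $f\in L^\infty(\Omega)$. For $\varepsilon=0$, (4) becomes

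$$
(q-\phi,u-\bar u)\ge0\ \text{ for all }u\in U,\qquad\text{that is,}\qquad\nu\bar u=\Pi_{[0,\nu b]}(\phi-\bar p), \tag{5}
$$

where $\Pi$ denotes the pointwise projection. The function $\eta_t:=A_t\phi\in L^1(\Omega)$ satisfies

$$
(\eta_t,f)=\langle\mu,R_tf\rangle,\qquad(\phi,f)=(\eta_t,(S+t)f)\qquad\text{for all }f\in L^\infty(\Omega). \tag{6}
$$

In this sense $\eta_t=(I+tA)^{-1}\mu$. In particular, $\eta_t\ge0$ and $\|\eta_t\|_{L^1}\le\|\mu\|$.

Finally, let $\lambda=(\bar p-\phi)^+$ be the multiplier of the bound $u\ge0$, and put
$$v=\min(\phi,\bar p+\nu b)=q-\lambda.$$
The following truncation argument is known, cf. Casas and Tröltzsch [3].

**Lemma 2.4.** *The functions $\bar u$, $q$, $\lambda$, $v$ and $\min(\phi,k)$, $k>0$, belong to $V$.*

*Proof.* We have $S\eta_t=\phi-t\eta_t\to\phi$ in $L^1(\Omega)$. Truncating $\eta_t$, we find bounded functions $f_j\ge0$ with $\|f_j\|_{L^1}\le\|\mu\|$ and $Sf_j\to\phi$ in $L^1(\Omega)$. For $T_j=\min(Sf_j-\bar p,k)$ we get
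$$a(T_j,T_j)\le a(Sf_j-\bar p,T_j)\le k\|\mu\|+\|\bar y-y_d\|\,\|T_j\|.$$
Hence $\min(\phi-\bar p,k)\in V$. For $k=\nu b$, its positive and negative parts are $\nu\bar u$ and $\lambda$. The same argument without $\bar p$ gives $\min(\phi,k)\in V$. □

## 3. Regularization error

We bound $(\phi,e)$ from both sides in such a way that the terms of first order in $\varepsilon$ cancel. Let $\Omega_-=\{\bar u<b\}$.

**Lemma 3.1.** *For $u\in U$ and $0<\delta\le\varepsilon$,*

$$
E(\varepsilon)+(\phi,e)\le(q,u-\bar u)+C\|e\|\,\|u-\bar u\|-\langle\mu_\varepsilon,(S+\varepsilon)u-y_c\rangle, \tag{7}
$$

$$
-(\phi,e)\le(\eta_\delta,g)+\varepsilon(\eta_\delta,\bar u)+\varepsilon\|\eta_\delta\|_{L^2(\Omega_-)}\|e\|. \tag{8}
$$

*Moreover, $\|\eta_\delta\|^2_{L^2(\Omega_-)}\le\omega_v(\delta)/\delta$.*

*Proof.* We have $\nu\bar u_\varepsilon+\bar p_\varepsilon=q+(\nu+S^2)e$, and $(\phi,e)\le(q,e)$ by (5). Thus (4) gives (7).

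The feasibility of $\bar u_\varepsilon$ implies
$$(S+\delta)e\ge-g-\varepsilon\bar u-(\varepsilon-\delta)e\quad\text{in }\Omega.$$
Multiply by $\eta_\delta$ and use (6). Since $e\le0$ outside $\Omega_-$, we obtain (8).

Finally, $v\le\phi$ with equality on $\Omega_-$. Hence $0\le\eta_\delta\le A_\delta v$ on $\Omega_-$, and (3) applies. □

The choice $u=\bar u$ in (7) gives $E(\varepsilon)\le-\langle\mu,Se\rangle\le b\|\mu\|\varepsilon$, which is (1). To do better, we need the leading part of $(\eta_\delta,\bar u)$.

**Lemma 3.2.** *We have*
$$(\eta_t,\bar u)\le a_0(q,\bar u)+(\phi,c\bar u)+\sqrt{\omega_v(t)\,\omega_{\bar u}(t)}.$$

*Proof.* Put $\phi_k=\min(\phi,k)$ and $v_k=\min(v,k)$. From $R_\sigma\phi\le\phi$ and $R_\sigma k\le k$ we get $A_\sigma\phi_k\ge0$. On $\Omega_-$ we have $A_\sigma\phi_k\le A_\sigma v_k$, as in the previous proof. Outside $\Omega_-$ we have $A_\sigma\bar u\ge0$. Consequently,
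$$-(A_\sigma\phi_k,A_\sigma\bar u)\le\|A_\sigma v_k\|\,\|A_\sigma\bar u\|,$$
and (2) yields
$$(\phi_k,A_t\bar u)\le a_0(\phi_k,\bar u)+(\phi_k,c\bar u)+\sqrt{\omega_{v_k}(t)\,\omega_{\bar u}(t)}.$$
On $\{0<\bar u<b\}$ we have $\phi=q$, and $\nabla\bar u=0$ a.e. elsewhere. Thus $a_0(\phi_k,\bar u)=a_0(\min(q,k),\bar u)$. Now let $k\to\infty$. The truncations of $q$ and $v$ converge in $V$, and those of $\phi$ converge in $L^1(\Omega)$. □

For the rest of this section and in Section 4, $\Omega'$ is open and $y_c|_{\Omega'}$ is continuous up to the boundary. Using these boundary values, we define
$$K=\{x\in\overline{\Omega'}:\bar y(x)=y_c(x)\},\qquad d=\operatorname{dist}(\cdot,K),\qquad K_r=\{x\in\Omega:d(x)<r\}.$$
A bounded function $f$ that vanishes near $K$ satisfies $|f|\le C_fg$ in $\Omega'$. Since $\langle\mu,g\rangle=0$, Lemma 2.1 and (6) show that

$$
\langle\mu,f\rangle=0\quad\text{and}\quad|(\eta_t,f)|\le C_ft^2\quad\text{for such }f. \tag{9}
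$$

By a *cut-off function* we mean $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K$.

**Assumption (B).** The function $y_c$ is Lipschitz on $\overline{\Omega'}$, we have $K\subset\Omega'$, and $Ay_c\le M$ holds weakly in a neighbourhood of $K$ for some constant $M$.

For instance, (B) holds whenever $y_c\in C^{1,1}(\overline{\Omega'})$ is Lipschitz and negative on $\partial\Omega'$.

**Lemma 3.3.** *If* (B) *holds, then $(\eta_t,g)\le Ct$.*

*Proof.* Let $G=\chi g$, where the cut-off function $\chi$ is supported sufficiently close to $K$. There $g$ is Lipschitz and $Ag\ge-M$, so $AG\ge-C$ weakly in $\Omega$. Thus $(I+tA)(R_tG-G)\le Ct$, which implies $R_tG\le G+Ct$. Therefore $(\eta_t,G)=\langle\mu,R_tG\rangle\le Ct$. The remainder $g-G$ is covered by (9). □

If the active sets of the two constraints are separated, the analysis can be localized.

**Assumption (C).** There are $\kappa>0$ and an open set $O$ with $K\subset O\Subset\Omega$ such that $\kappa\le\bar u\le b-\kappa$ a.e. in $O$.

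Under (C) we fix a cut-off function $\chi$ supported in $O$ and put
$$w=\chi\bar u,\qquad n(t)=\|\eta_t\|.$$
To obtain lower bounds as well, we admit perturbations $\xi\in L^\infty(\Omega)$ with

$$
0\le\xi\le\min(g,\kappa\varepsilon/2),\qquad\xi=0\ \text{ outside }\operatorname{supp}\chi. \tag{10}
$$

**Lemma 3.4.** *Assume* (C). *Then $\phi\in V$, $\phi-\nu w\in D(A)$, and $a(\phi,\psi)=0$ for all $\psi\in H_0^1(\Omega\setminus K)$. For small $\varepsilon$, all $0<\delta\le\varepsilon$ and all $\xi$ satisfying* (10),

$$
E(\varepsilon)+(\phi,e)+(\eta_\varepsilon,\varepsilon w+\xi)\le C\big(\varepsilon n(\varepsilon)+\|A_\varepsilon\xi\|\big)\|e\|+C\varepsilon^2, \tag{11}
$$

$$
E(\varepsilon)+(\eta_\varepsilon,\xi)\le(\eta_\delta,g)+\frac\varepsilon\nu\int_\delta^\varepsilon n(t)^2dt+C\big(\varepsilon n(\delta)+\|A_\varepsilon\xi\|\big)\|e\|+C\varepsilon^2n(\delta). \tag{12}
$$

*In particular,*

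$$
C^{-1}\varepsilon^2\le E(\varepsilon)\le2(\eta_\delta,g)+C\varepsilon^2n(\delta)^2. \tag{13}
$$

*Proof.* Let $\psi=Sf$ with $f$ bounded. Then $A(\chi\psi)$ is bounded and supported in $O$, where $\phi=q$. By (9),
$$(\phi,f)=\langle\mu,\chi\psi\rangle=(\phi,A(\chi\psi))=a(q,\chi\psi).$$
Hence $\phi\in V$ and $a(\phi,\psi)=a(q,\chi\psi)$ for all $\psi\in V$. This holds for every cut-off function supported in $O$, so $a(\phi,\cdot)$ vanishes on $H^1_0(\Omega\setminus K)$.

Integration by parts gives $|a(q,\chi\psi)-a(\chi q,\psi)|\le C\|\psi\|$. Since $\chi\bar p\in D(A)$, it follows that $\phi-\nu w\in D(A)$. Also $(\phi,A\chi)=\langle\mu,1\rangle>0$, so $\phi\ne0$. Therefore
$$n(t)\ge n(1)>0,\qquad\|\nu A_tw-\eta_t\|\le C,\qquad\|A_tw\|\le Cn(t).$$

We test (7) with
$$u=\bar u-\mathbf 1_O\,A_\varepsilon(\varepsilon w+\xi).$$
In $O$ we have $u=(1-\chi)\bar u+R_\varepsilon w-A_\varepsilon\xi$. Moreover,
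$$\kappa\chi\le w\le(b-\kappa)\chi,\qquad|R_\varepsilon\chi-\chi|\le\varepsilon\|A\chi\|_\infty,\qquad|A_\varepsilon\xi|\le\kappa/2.$$
Thus $u\in U$ for small $\varepsilon$.

We may also write $u=\bar u-A_\varepsilon(\varepsilon w+\xi)-\rho$, where $\rho=\mathbf 1_{\Omega\setminus O}R_\varepsilon(w+\xi/\varepsilon)$. Lemma 2.1 gives $0\le\rho\le C\varepsilon^2$. Hence
$$(S+\varepsilon)u-y_c=g-\xi+\varepsilon(\bar u-w)-(S+\varepsilon)\rho\ge-C\varepsilon^2,$$
$$(q,u-\bar u)=(\phi,u-\bar u)\le-(\eta_\varepsilon,\varepsilon w+\xi).$$
This proves (11).

Next, $(\eta_\delta,\bar u-w)\le C\delta^2$ by (9), and (2) gives
$$(\eta_\delta-\eta_\varepsilon,w)=\int_\delta^\varepsilon(\eta_t,A_tw)\,dt\le\frac1\nu\int_\delta^\varepsilon n(t)^2dt+C\varepsilon n(\delta).$$
Adding (8) and (11) now yields (12). The upper bound in (13) follows from (12) with $\xi=0$ and Young's inequality.

For the lower bound, take $\xi=0$ in (11). We have $\varepsilon n(\varepsilon)\le\|\phi\|$ and $(\eta_\varepsilon,w)\ge\kappa\langle\mu,R_\varepsilon\chi\rangle\ge\kappa\langle\mu,1\rangle-C\varepsilon$. Hence $\varepsilon\le C\|e\|$ for small $\varepsilon$. □

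We can now improve (1).

**Theorem 3.5.** *Assume* (A) *and* (B).

(i) *We have $E(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$.*

(ii) *Let $0<s\le1$, and suppose that one of the following conditions holds:*

- (a) *Assumption* (C) *is satisfied and $\chi\bar u\in\mathcal N^{1+s}$;*
- (b) *$c=0$ a.e. on $\{\bar u=b\}$, and $\bar u,\lambda\in\mathcal N^{1+s}$ for some multiplier.*

*Then*
$$\nu\|\bar u-\bar u_\varepsilon\|^2+\|\bar y-\bar y_\varepsilon\|^2\le C\varepsilon^{2/(2-s)}.$$

*Proof.* (i) Consider any sequence $\varepsilon\to0$, and let $\mu$ be a weak-$*$ cluster point of the corresponding $\mu_\varepsilon$. By (1) and (4), $\mu$ is a multiplier of (P). We use this multiplier to define $\phi$. Along a subsequence,
$$\langle\mu_\varepsilon,S(c\bar u)\rangle\to(\phi,c\bar u).$$
It suffices to prove the claim along this subsequence.

Take $u=(I+\varepsilon(A-c))^{-1}\bar u\in U$. Since $\bar u\in V$, formula (3) for the operator $A-c$ shows that $u\to\bar u$ in $V$ and $\|u-\bar u\|=o(\sqrt\varepsilon)$. Furthermore,
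$$(q,u-\bar u)=-\varepsilon a_0(q,u),\qquad(S+\varepsilon)u=\bar y+\varepsilon S(cu).$$
As $u\to\bar u$ in every $L^p(\Omega)$ with $p<\infty$, we have $S(cu)\to S(c\bar u)$ uniformly. Thus (7) gives
$$E(\varepsilon)+(\phi,e)\le-\varepsilon\big[a_0(q,\bar u)+(\phi,c\bar u)\big]+o(\varepsilon)+o(\sqrt\varepsilon)\|e\|.$$

Now fix $\theta\in(0,1)$ and take $\delta=\theta\varepsilon$. Lemmas 3.1–3.3 give
$$-(\phi,e)\le C\theta\varepsilon+\varepsilon\big[a_0(q,\bar u)+(\phi,c\bar u)\big]+o(\varepsilon)+o(\sqrt\varepsilon)\|e\|,$$
with $C$ independent of $\theta$. Adding the two inequalities and using (1), we find $\limsup E(\varepsilon)/\varepsilon\le C\theta$. Let $\theta\to0$.

(ii) In both cases we show that

$$
E(\varepsilon)\le C\big(\delta+\varepsilon^2\delta^{s-1}\big)\quad\text{for }0<\delta\le\varepsilon. \tag{14}
$$

The choice $\delta=\varepsilon^{2/(2-s)}$ then completes the proof.

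In case (a), Lemma 2.2 gives $n(\delta)^2\le C\delta^{s-1}$. Hence (14) follows from (13) and Lemma 3.3.

In case (b), the functions $\omega_{\bar u}$, $\omega_q$ and $\omega_v$ are $O(t^s)$. Take $u=R_\varepsilon\bar u\in U$ in (7). Then $(S+\varepsilon)u=\bar y$ and $u-\bar u=-\varepsilon A_\varepsilon\bar u$, so (2) and (3) imply
$$E(\varepsilon)+(\phi,e)\le-\varepsilon a(q,\bar u)+C\varepsilon^{1+s}+C\varepsilon^{(1+s)/2}\|e\|.$$
The hypothesis on $c$ gives $(\phi-q)c\bar u=0$. Lemmas 3.1–3.3 therefore yield
$$-(\phi,e)\le\varepsilon a(q,\bar u)+C\delta+C\varepsilon\delta^s+C\varepsilon\delta^{(s-1)/2}\|e\|.$$
Since $\varepsilon\delta^s\le\varepsilon^{1+s}\le\varepsilon^2\delta^{s-1}$, addition and Young's inequality prove (14). □

## 4. Exact order for active sets of positive density

In this section no smoothness of $\bar u$ is assumed.

**Assumption (D).** Assumptions (B) and (C) hold with $O\subset\Omega'$. For some $p\ge2$ with $p>N/2$ we have $u_c:=Ay_c\in W^{2,p}(O)$ and $y_d\in L^p(O)$. There is $\kappa_0>0$ such that
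$$|K\cap B_r(x)|\ge\kappa_0r^N\quad\text{for all }x\in K,\ 0<r\le1.$$

Put $h=\chi(u_c-\bar u)\in V\cap L^\infty(\Omega)$. Near $K$ we have $Ag=-h$, so $g$ is of class $H^2$ there. Since $g$ vanishes on $K$, it follows that $h=0$ a.e. on $K$. By Lemma 3.4,
$$h_0:=h+\phi/\nu\in D(A),\qquad\|A_th\|\le Cn(t).$$

**Lemma 4.1.** *Assume* (D). *Then $h\in H_0^1(\Omega\setminus K)$, $\sup_{K_r}g=o(r^2)$ as $r\to0$, and*

$$
\|g\|_{L^2(K_r)}\le Cr^4n(t)\quad\text{for }r\ge\sqrt t. \tag{15}
$$

*Proof.* As $n(t)\ge n(1)>0$, only small $r$ need be considered. Cover $K_r$ by balls $B$ of radius $2r$ whose centres form a maximal $r$-separated subset of $K$. The concentric balls $4B$ have bounded overlap.

By the density condition, $\|\ell\|_{L^2(B)}\le C\|\ell\|_{L^2(K\cap B)}$ for affine functions $\ell$. Approximation by affine functions therefore gives
$$\|f\|_{L^2(B)}\le C\big(r^2\|D^2f\|_{L^2(B)}+\|f\|_{L^2(K\cap B)}\big)\quad\text{for }f\in H^2(B).$$
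Apply this to $f=R_th=h-tA_th$, which equals $-tA_th$ a.e. on $K$. Summation and interior $H^2$-regularity yield

$$
\|h\|_{L^2(K_r)}\le C(r^2+t)\|A_th\|. \tag{16}
$$

With $t=r^2$, (3) and (16) give $\|h\|_{L^2(K_r)}\le Cr$. The functions $h\min(1,(2d/r-1)^+)$ are thus bounded in $V$. They vanish near $K$ and converge to $h$ in $L^2(\Omega)$. Hence $h\in H_0^1(\Omega\setminus K)$.

Let $g_0\in H^1_0(4B)$ solve $Ag_0=-h$. Then $A(g-g_0)=0$ in $4B$, and $g-g_0\ge0$ by the maximum principle. Harnack's inequality [7, Theorem 8.20] and $g|_K=0$ imply
$$\sup_B(g-g_0)\le C\inf_B(g-g_0)\le Cr^{-N/2}\|g_0\|_{L^2(B)}.$$
Consequently,

$$
\|g\|_{L^2(B)}\le Cr^2\|h\|_{L^2(4B)},\qquad\sup_Bg\le Cr^2\|h\|_{L^\infty(4B)}. \tag{17}
$$

Summing the squares of the first inequality and using (16), we obtain (15).

Near $K$ we have $Ah=Au_c+(\bar y-y_d)/\nu\in L^p$ in $\Omega\setminus K$. A bounded $H^1_0$-solution with right-hand side in $L^p$, $p>N/2$, tends to zero at every boundary point at which the complement has positive lower density [7, Section 8.10]. By compactness, $\|h\|_{L^\infty(K_r)}\to0$. The second inequality in (17) now gives $\sup_{K_r}g=o(r^2)$. □

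**Lemma 4.2.** *Assume* (D). *There are numbers $\vartheta_L$, $L=0,1,2,\dots$, tending to zero, such that*

$$
\int_{\{d\ge L\sqrt t\}}\eta_tg\,dx\le\vartheta_L\,t^2n(t)^2. \tag{18}
$$

*Moreover,*

$$
\Big|(\eta_t,g)-\frac t\nu\,\omega_\phi(t)\Big|\le Ct^2n(t). \tag{19}
$$

*Proof.* We have

$$
(\eta_t,\psi)+t\,a(\eta_t,\psi)=a(\phi,\psi)\quad\text{for all }\psi\in V. \tag{20}
$$

Following Agmon's method of exponential weights, take $\psi=\rho^2\eta_t$ with $\rho=(\exp(\beta d/\sqrt t)-2)^+$. The right-hand side of (20) vanishes by Lemma 3.4. Thus
$$\|\rho\eta_t\|^2\le Ct\|\eta_t\nabla\rho\|^2\le C\beta^2\|(\rho+2)\eta_t\|^2.$$
For a small fixed $\beta>0$ this implies $\|\exp(\beta d/\sqrt t)\,\eta_t\|\le Cn(t)$. By (15), the integral of $\eta_tg$ over $\{j\sqrt t\le d<(j+1)\sqrt t\}$ is at most $C\exp(-\beta j)(j+1)^4t^2n(t)^2$. Summation over $j\ge L$ proves (18).

For $G=\chi g$, the function $AG+h$ is bounded and vanishes near $K$. Since $R_tG=G-tR_tAG$ and $\langle\mu,G\rangle=0$, (6) and (9) give
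$$(\eta_t,g)=t(\eta_t,h)+O(t^2).$$
Lemmas 3.4 and 4.1 imply $a(\phi,h)=0$. Hence, by (20) and (3),
$$(\eta_t,h)=-t\,a(\eta_t,h)=\frac1\nu\,\omega_\phi(t)-t(\eta_t,Ah_0).$$
This proves (19). □

**Theorem 4.3.** *Assume* (A) *and* (D), *and suppose that $0$ is not a multiplier of* (P). *Then*

$$
\|\bar u-\bar u_\varepsilon\|\asymp\varepsilon\,n(\varepsilon)=\|\varepsilon(I+\varepsilon A)^{-1}\mu\|. \tag{21}
$$

*Furthermore, the following statements hold.*

(i) *There is $s_0>0$ such that $\|\bar u-\bar u_\varepsilon\|\le C\varepsilon^{(1+s_0)/2}$.*

(ii) *For $0<s\le1$, we have $\|\bar u-\bar u_\varepsilon\|=O(\varepsilon^{(1+s)/2})$ if and only if $\chi\bar u\in\mathcal N^{1+s}$.*

(iii) *Let $K$ be the closure of an open set with Lipschitz boundary. Then, as a distribution, $\mu$ is the sum of a function in $L^2(\Omega)$ and a surface measure with density $\mu_\Gamma\in L^2(\partial K)$, and*
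$$\|\bar u-\bar u_\varepsilon\|\asymp\begin{cases}\varepsilon^{3/4}&\text{if }\mu_\Gamma\ne0,\\ \varepsilon&\text{if }\mu_\Gamma=0.\end{cases}$$

*Proof.* The upper bound in (21) follows from (13) with $\delta=\varepsilon$ and (18) with $L=0$.

For the lower bound, write $n=n(\varepsilon)$ and fix $L\ge1$ with $\vartheta_L\le1/(8\nu)$. By Lemma 4.1, the function $\xi=g\,\mathbf 1_{\{d<L\sqrt\varepsilon\}}$ satisfies (10) for small $\varepsilon$, and
$$\|A_\varepsilon\xi\|\le\|\xi\|/\varepsilon\le C\varepsilon n.$$
Take $\delta=\varepsilon/2$ in (12) and note that $n(\delta)\le2n$. Lemma 4.2 gives
$$\frac\varepsilon\nu\omega_\phi(\varepsilon)-\vartheta_L\varepsilon^2n^2\le\frac{\varepsilon}{2\nu}\omega_\phi(\delta)+\frac\varepsilon\nu\big(\omega_\phi(\varepsilon)-\omega_\phi(\delta)\big)+C\varepsilon n(\|e\|+\varepsilon).$$
The terms containing $\omega_\phi(\varepsilon)$ cancel, and $\omega_\phi(\delta)\ge\varepsilon n^2/2$. Therefore
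$$\frac{\varepsilon^2n^2}{8\nu}\le C\varepsilon n(\|e\|+\varepsilon).$$
Since $\varepsilon\le C\|e\|$ by (13), this proves (21).

(i) From (3), (18) with $L=0$, and (19) we obtain

$$
t\,n(t)^2\le\omega_\phi(t)\le C_0\,t\,n(t)^2=C_0\,t\,\omega_\phi'(t). \tag{22}
$$

Integration of the differential inequality over $(t,1)$ gives $\omega_\phi(t)\le\omega_\phi(1)\,t^{1/C_0}$. Take $s_0=1/C_0$.

(ii) By (21) and (22), the stated rate is equivalent to $\omega_\phi(t)=O(t^s)$. Since $\phi-\nu w\in D(A)$, this is equivalent to $\omega_w(t)=O(t^s)$. Now apply Lemma 2.2.

(iii) We use the following theorem of Nečas, see [13, Theorem 4.24]. For symmetric Lipschitz coefficients and a bounded Lipschitz set $D$, every $h\in H^1_0(D)$ with $Ah\in L^2(D)$ has its conormal derivative in $L^2(\partial D)$. This applies to our $h$ in $D=\Omega\setminus K$, where $Ah=Ah_0$. Since $\phi=\nu(h_0-h)$, Green's formula gives
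$$a(\phi,\psi)=(f_0,\psi)+\int_{\partial K}\mu_\Gamma\,\psi\quad\text{for all }\psi\in V,$$
with $f_0\in L^2(\Omega)$ and $\mu_\Gamma\in L^2(\partial K)$. For $\psi\in C_c^\infty(\Omega)$ the left-hand side equals $\langle\mu,\psi\rangle$. If $\mu_\Gamma=0$, then $n(t)\asymp1$, and we are done.

Let $\mu_\Gamma\ne0$ and put $Q=\omega_\phi(t)/t$. The multiplicative trace inequality and (3) give
$$Q=a(\phi,\eta_t)\le C\|\eta_t\|^{1/2}\|\eta_t\|_V^{1/2}\le Ct^{-1/4}Q^{1/2}.$$
For the reverse bound, choose a smooth $\psi_0$ with $\int_{\partial K}\mu_\Gamma\psi_0=1$ and put
$$\psi=\psi_0\,\big(1-\operatorname{dist}(\cdot,\partial K)/\sqrt t\big)^+.$$
Then $\|\psi\|^2+t\,a(\psi,\psi)\le C\sqrt t$. For small $t$, (20) and the Cauchy–Schwarz inequality give $\frac12\le a(\phi,\psi)\le CQ^{1/2}t^{1/4}$. Hence $Q\asymp t^{-1/2}$, and (22) yields $n(t)\asymp t^{-1/4}$. □

## 5. Perturbed data and feasible regularized solutions

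The new rates carry over to the stability estimate [5, Theorem 4.5]. Let $(\bar y^\sigma_\varepsilon,\bar u_\varepsilon^\sigma)$ solve $(\mathrm P_\varepsilon)$ with data satisfying
$$\|y_d^\sigma-y_d\|\le\sigma_d\le1,\qquad\|y_c^\sigma-y_c\|_{L^\infty(\Omega')}\le\sigma_c\le\tau/2.$$
No smoothness of the perturbations is required.

**Corollary 5.1.** *Under* (A) *there is a constant $C$, independent of $\varepsilon$ and of the perturbations, such that*
$$\nu\|\bar u-\bar u^\sigma_\varepsilon\|^2+\tfrac12\|\bar y-\bar y^\sigma_\varepsilon\|^2\le2E(\varepsilon)+C\sigma_c+\sigma_d^2.$$
*Here $E(\varepsilon)$ obeys Theorems 3.5 and 4.3 whenever the unperturbed problem satisfies their hypotheses.*

*Proof.* The perturbed problem satisfies (A) with $\tau/2$, so its multipliers are uniformly bounded. Insert each of $\bar u_\varepsilon$ and $\bar u_\varepsilon^\sigma$ into inequality (4) for the other, and add. For $z=\bar u_\varepsilon^\sigma-\bar u_\varepsilon$ this gives
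$$\nu\|z\|^2+\|Sz\|^2\le C\sigma_c+\sigma_d\|Sz\|.$$
Young's inequality and the triangle inequality complete the proof. □

**Remark 5.2.** As in [5, Section 5], the control $(1-\rho)\bar u_\varepsilon^\sigma+\rho\hat u$ with $\rho=\frac{\varepsilon b+\sigma_c}{\varepsilon b+\sigma_c+\tau}$ is feasible for (P). It differs from $\bar u_\varepsilon^\sigma$ by $O(\varepsilon+\sigma_c)$, so it satisfies upper bounds of the same orders.

## 6. Examples

Let $A=-\Delta$, $\nu=1$, $\Omega=B_3(0)$ and $0<k<2$. Let $m$ be a probability measure with support $F\subset\overline{B_1(0)}$ such that
$$m(B_r(x))\asymp r^{N-k}\quad\text{uniformly for }x\in F.$$
For $k=1$ one can take the uniform measure on the unit sphere. For any $k$ one can take a product of self-similar Cantor measures.

The Green potential $Sm$ is bounded, because $k<2$, and it has a positive lower bound on compact subsets of $\Omega$. We set
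$$\bar u=Sm,\qquad y_d=\bar y=S\bar u,\qquad b=1+\sup\bar u,\qquad y_c=\bar y-g\ \text{ in }\Omega'.$$
Here $\Omega'$ is a ball with $F\subset\overline{\Omega'}\subset\Omega$, and $0\le g\in C(\overline{\Omega'})$ vanishes on $F$.

Inequality (4) holds for $\varepsilon=0$ with any nonnegative Hahn–Banach extension $\mu$ of $m$ to $L^\infty(\Omega')$. Thus $\bar u$ solves (P) and $\phi=\bar u$. Assumption (A) holds with $\hat u=b$, and (C) holds as well.

**Example 6.1.** Let $m$ be uniform on the unit sphere, let $\Omega'=B_2(0)$, and put
$$g=\frac{((|x|-1)^+)^3}{6\,|\partial B_1(0)|}.$$
Then $K=\overline{B_1(0)}$. The jumps of the radial derivatives of $\bar u$ and $\Delta g$ cancel, so $u_c=\bar u+\Delta g\in W^{2,\infty}(\Omega')$. Hence (D) holds, and Theorem 4.3 gives $\|e\|\asymp\varepsilon^{3/4}$.

In the remaining examples $K=F$. Let $\varrho$ be the regularized distance to $K$ [15, Chapter VI, Theorem 2]. It is comparable to $d$, smooth outside $K$, and satisfies $|D^j\varrho|\le C_jd^{1-j}$. Hence $\varrho^\gamma\in C^{1,\gamma-1}$ for $1<\gamma\le2$.

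**Theorem 6.2.** (i) *Let $1<\gamma\le2$, $k\le\gamma$, $\Omega'=B_2(0)$ and $g=\varrho^\gamma$ in $\Omega'$. Then*
$$\|\bar u-\bar u_\varepsilon\|\asymp\varepsilon^{\gamma/(\gamma+k)}.$$

(ii) *Let $m$ be uniform on the unit sphere, let $\Omega'=B_1(0)$, and let $y_c$ be the constant value of $\bar y$ on $\partial\Omega'$. Then $\|\bar u-\bar u_\varepsilon\|\asymp\sqrt\varepsilon$.*

*Proof.* We have $\eta_t=\int_0^\infty\exp(-\sigma)\exp(t\sigma\Delta)m\,d\sigma$, and the Dirichlet heat kernel is bounded by the Gauss kernel. Together with the growth condition on $m$, this gives, for any fixed $\gamma>0$,

$$
\|\eta_t\|_\infty+n(t)^2\le Ct^{-k/2},\qquad(\eta_t,d^\gamma)\le Ct^{\gamma/2}. \tag{23}
$$

The same condition implies $|K_r|\le Cr^k$.

In case (ii), $\bar u$ equals a constant $u_0>0$ in $\Omega'$, and $g=u_0(1-|x|^2)/(2N)$ there. Outside $\Omega'$ we have $g=\bar y>0$. In this case we put $\gamma=k=1$. In both cases, $g\ge C^{-1}d^\gamma$ on $\operatorname{supp}\chi$.

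Let $r=\varepsilon^{2/(\gamma+k)}$. Then
$$r^\gamma=\varepsilon^2r^{-k}\le\varepsilon,\qquad r=o(\sqrt\varepsilon).$$
For a small fixed $\beta>0$ and small $\varepsilon$, the function $\xi=\beta r^\gamma(\chi-\mathbf 1_{K_r})$ satisfies (10). We have $(\eta_\varepsilon,\chi)\to1$ and $(\eta_\varepsilon,\mathbf 1_{K_r})\le C(r/\sqrt\varepsilon)^k\to0$. Hence

$$
(\eta_\varepsilon,\xi)=(\beta+o(1))\,r^\gamma,\qquad\|A_\varepsilon\xi\|\le Cr^\gamma\big(1+r^{k/2}/\varepsilon\big)\le Cr^{\gamma/2}. \tag{24}
$$

(i) Here $g\le Cd^\gamma$ in $\Omega$. Thus (13) with $\delta=r^2$ and (23) give $E(\varepsilon)\le Cr^\gamma$.

For the lower bound, take $\delta=\theta r^2$ in (12), with $0<\theta<1$ fixed. By (23),
$$\varepsilon\int_0^\varepsilon n(t)^2dt\le C\varepsilon^{2-k/2}=o(r^\gamma),\qquad\varepsilon n(\delta)\le C_\theta r^{\gamma/2},\qquad\varepsilon^2n(\delta)=o(r^\gamma).$$
Together with (24) we obtain
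$$\beta r^\gamma\le C\theta^{\gamma/2}r^\gamma+o(r^\gamma)+C_\theta r^{\gamma/2}\|e\|.$$
For small $\theta$ this gives $\|e\|\ge C^{-1}r^{\gamma/2}$, as claimed.

(ii) The upper bound is (1). Since $|w-u_0\chi|\le Cd$, (23) gives $(\eta_\varepsilon,w)\to u_0$. Hence (11) and (24) imply
$$(\phi,e)+(u_0+\beta)\varepsilon\le o(\varepsilon)+C\sqrt\varepsilon\,\|e\|.$$
Let $\eta$ be the uniform probability density on the shell $1-\theta\varepsilon<|x|<1$. In $\Omega'$ we have $|\nabla Se|\le C$ and $Se\ge-g-\varepsilon u_0-\varepsilon e$. Therefore
$$(\phi,e)=\int Se\,dm\ge(\eta,Se)-C\theta\varepsilon\ge-u_0\varepsilon-C\theta\varepsilon-C\sqrt{\varepsilon/\theta}\,\|e\|.$$
For small fixed $\theta$, the two inequalities give $\|e\|\ge C^{-1}\sqrt\varepsilon$. □

These examples show the limits of Theorem 3.5.

- Take $\gamma=2$ and $k=2-2s$ in (i). Then (B) and (C) hold, and $\chi\bar u\in\mathcal N^{1+s}$ by (23) and Lemma 2.2. The error has exact order $1/(2-s)$, which is $2/3$ for a spherical active set. So the exponent in Theorem 3.5(ii) is optimal for every $s\in(0,1)$. For $s=1$ it is optimal by (13).
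- Take $\gamma=k=1+\alpha$ in (i), with $0<\alpha<1$. Then $y_c\in C^{1,\alpha}$ and $K\subset\Omega'$, but the order is exactly $1/2$. So the bound on $Ay_c$ in (B) cannot be omitted.
- Part (ii) shows that the condition $K\subset\Omega'$ cannot be omitted either. In particular, (1) is sharp under Assumption (A) alone.
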